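\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\CI}{CI}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\hM}{\widehat M}
\newcommand{\bPhi}{\bar\Phi}

\title{Wild Bootstrap and Efron's Bootstrap for Debiased Cox Regression, Conditional on Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After a Cox Lasso fit, confidence intervals are reported for the selected covariates only. Schemet and Friedrich-Welz proved consistency of the wild bootstrap and Efron's bootstrap for the debiased Cox estimator, but their guarantee is unconditional, and coverage given selection can tend to zero. We prove that both bootstraps become valid conditionally on the selection of a covariate once replicates in an explicit interval are discarded. The number of covariates $p$ may far exceed the sample size $n$. No sample splitting, randomization, minimum signal strength or selection consistency is needed. For sparsity $s$, the usual condition $s\log(np)=o(\sqrt n)$ suffices if the selection probability stays away from zero. If $s\log^{5/2}(np)=o(\sqrt n)$, conditional coverage is asymptotically exact uniformly over all covariates, however rarely they are selected. The confidence sets have the optimal worst-case order of length, and with Gaussian multipliers they reduce to the usual intervals for strong signals.
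\end{abstract}

\section{Introduction}
\label{sec:intro}

The proportional hazards model \cite{cox} is the standard regression model for censored event times. With many covariates it is commonly fitted by the Lasso \cite{tib97}, whose estimation error was studied by Huang et al.\ \cite{huang}. Debiasing \cite{zz,vdg} turns this fit into an asymptotically normal estimator of a single coefficient. For the Cox model, such results are given in \cite{fang,yu,kong,xia}.

Schemet and Friedrich-Welz \cite{sfw} calibrate the debiased Cox estimator by reweighting its score contributions. Their main theorem states that the wild bootstrap and Efron's bootstrap estimate the sampling distribution of a fixed coordinate consistently. The intervals are meant for covariates in the selected set $\hM$, but, as these authors point out, they are not selective intervals. The distinction matters because a weak covariate tends to be selected when its effect is overestimated. The model-based bootstrap of Schemet, Groll and Friedrich-Welz \cite{sgf} is justified when the true model is selected with probability tending to one, which excludes this situation.

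Selective inference asks for coverage conditional on selection \cite{lee,fst}. For the Gaussian linear model, Liu, Markovic and Tibshirani \cite{lmt} showed that conditioning on $\{j\in\hM\}$ truncates the least squares estimator to the complement of an interval. They also proposed using the debiased Lasso when $p>n$. Theirs is the construction closest to ours. Taylor and Tibshirani \cite{tt18} adapted truncated Gaussian inference to penalized likelihoods, including the Cox model, by a fixed-dimensional approximation. Tibshirani et al.\ \cite{trtw} introduced a bootstrap version of the truncated pivot. They proved uniform validity in fixed dimension and showed that the Gaussian pivot can fail when the dimension grows. Other asymptotic results concern selection events that are affine in the response \cite{tian} or randomized selection \cite{mt}. We know of no earlier theorem that gives exact conditional coverage for the ordinary Cox Lasso with $p\gg n$ without selection consistency.

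In this manuscript, we prove such a theorem for both bootstrap schemes of \cite{sfw}. There are two obstacles. The event $\{j\in\hM\}$ is a union of cells, one for each model and sign pattern, and exponentially many of them may contribute. Central limit theorems for rectangles or convex sets therefore do not apply directly. Moreover, its probability can be a large negative power of $p$, so approximations must have small relative error. We address both obstacles by an approximate form of Basu's theorem \cite{basu}. Its proof couples the sample with an exponentially tilted sample that differs from it in about $\sqrt n$ observations.

Section~\ref{sec:methods} defines the model and the estimators. Section~\ref{sec:boot} describes the bootstrap procedures and the confidence sets. Section~\ref{sec:asy} states the results, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Supplementary Material.

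\section{Methods}
\label{sec:methods}

\subsection{Data structure and Cox model}

Subject $i=1,\dots,n$ has covariates $X_i\in\R^p$, event time $T_i$ and censoring time $C_i\le\tau$. The data are $O_i=(\tilde T_i,\delta_i,X_i)$, where $\tilde T_i=\min(T_i,C_i)$ and $\delta_i=1(T_i\le C_i)$. Put $N_i(t)=\delta_i1(\tilde T_i\le t)$ and $Y_i(t)=1(\tilde T_i\ge t)$. The conditional hazard is $\lambda_0(t)\exp(X_i^\top\beta^0)$, and $\Lambda_0$ is the cumulative baseline hazard. The normalized log partial likelihood is
\[
\ell_n(\beta)=\frac1n\sum_{i=1}^n\delta_i\Big\{X_i^\top\beta-\log\sum_{k=1}^nY_k(\tilde T_i)e^{X_k^\top\beta}\Big\}.
\]
Its gradient is $\dot\ell_n(\beta)=n^{-1}\sum_i\psi_i(\beta)$, with
\[
\psi_i(\beta)=\delta_i\{X_i-\bar X(\tilde T_i,\beta)\},\qquad
\bar X(t,\beta)=\frac{\sum_kY_k(t)X_ke^{X_k^\top\beta}}{\sum_kY_k(t)e^{X_k^\top\beta}}.
\]
Let $\bar x(t)=\E\{Y(t)Xe^{X^\top\beta^0}\}/\E\{Y(t)e^{X^\top\beta^0}\}$ and $\chi_i=\delta_i\{X_i-\bar x(\tilde T_i)\}$. The information matrix is $\Sigma_0=\E\chi_i\chi_i^\top$, and $\Theta_0=\Sigma_0^{-1}$.

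\subsection{Penalized Cox regression}

The Cox Lasso $\hat\beta$ maximizes $\ell_n(\beta)-\gamma\|\beta\|_1$, and $\hM=\{k:\hat\beta_k\ne0\}$. For a coordinate $j$, let $\hat\beta^{-j}$ maximize the same function subject to $\beta_j=0$, and define
\[
U_j=e_j^\top\dot\ell_n(\hat\beta^{-j}).
\]
Both maxima are attained because $\ell_n\le0$. Between two maximizers the concave function $\ell_n$ is affine, so its gradient is constant there. Hence $U_j$ does not depend on the choice of maximizer.

We also consider the tilted problem
\begin{equation}\label{eq:tilt}
\hat\beta(x)=\arg\max_\beta\{\ell_n(\beta)+x\beta_j-\gamma\|\beta\|_1\},
\end{equation}
which adds $x$ to the $j$th score. Whenever it has a unique solution, the Karush--Kuhn--Tucker (KKT) conditions give
\begin{equation}\label{eq:kkt}
\hat\beta_j(x)\ne0\iff|U_j+x|>\gamma .
\end{equation}
The case $x=0$ describes the event $\{j\in\hM\}$.

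\subsection{Debiased Cox estimator}

Write $\theta=\Theta_0e_j$ and $\sigma^2=\theta_j$. Given an estimator $\hat\theta$ of $\theta$, the debiased estimator is
\[
\tilde\beta_j=\hat\beta_j+\hat\theta^\top\dot\ell_n(\hat\beta).
\]
The main example is the nodewise Lasso used in \cite{sfw}. With $\hat\Sigma=n^{-1}\sum_i\psi_i(\hat\beta)\psi_i(\hat\beta)^\top$, it is
\begin{equation}\label{eq:node}
\hat c\in\arg\min_{c:\,c_j=1}\{c^\top\hat\Sigma c+\lambda\|c\|_1\},\qquad
\hat\theta=\hat c/(\hat c^\top\hat\Sigma\hat c).
\end{equation}

\section{Bootstrap inference}
\label{sec:boot}

Both schemes are those of \cite{sfw}. They reweight the numbers $\hat\varphi_i=\hat\theta^\top\psi_i(\hat\beta)$ without refitting. We write $P^*$ and $\Var^*$ for probability and variance given the data.

\subsection{Wild bootstrap}

For i.i.d.\ multipliers $\xi_i$ with mean zero and variance one, the bootstrap deviation is $\Delta^*=n^{-1}\sum_i\xi_i\hat\varphi_i$.

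\subsection{Efron's bootstrap}

For $(W_1,\dots,W_n)\sim\mathrm{Mult}(n;1/n,\dots,1/n)$, the deviation is $\Delta^*=n^{-1}\sum_i(W_i-1)\hat\varphi_i$.

\subsection{Confidence interval construction}

Under the hypothesis $\beta_j^0=y$, the variable $y+\Delta^*$ is a replicate of $\tilde\beta_j$. To first order, moving the estimator to this value by changing only the $j$th score requires the tilt $x=(y+\Delta^*-\tilde\beta_j)/\hat\theta_j$. By \eqref{eq:kkt}, this tilt drops covariate $j$ exactly when $y+\Delta^*$ lies in the \emph{gap}
\[
\hat G_j=\big[\tilde\beta_j-\hat\theta_j(U_j+\gamma),\ \tilde\beta_j-\hat\theta_j(U_j-\gamma)\big].
\]
We discard these replicates and invert the resulting test:
\begin{align*}
\hat F_j(y)&=P^*\big(y+\Delta^*\le\tilde\beta_j\ \big|\ y+\Delta^*\notin\hat G_j\big),\\
\CI_j^{\rm sel}&=\{y:\alpha/2\le\hat F_j(y)\le1-\alpha/2\}.
\end{align*}
We set $\hat F_j(y)=0$ if it is undefined. If the gap is ignored, this construction gives the basic interval of \cite{sfw}. The gap requires one additional Lasso fit for each selected covariate.

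For Gaussian multipliers, $\hat F_j$ is an explicit truncated normal probability. It is nonincreasing in $y$ by the monotone likelihood ratio property, so $\CI_j^{\rm sel}$ is an interval. For other weights we treat it as a confidence set. All statements refer to the exact bootstrap law.

\section{Asymptotic justification}
\label{sec:asy}

The argument has three steps. We first linearize the estimator outside a very small exceptional event. We then show that the bootstrap reproduces tail probabilities with small relative error. The third and main step shows that the linear term is nearly independent of the location of the gap.

The model, $p$ and $j$ may all depend on $n$. Put $d=\log(np)$. An event holds \emph{with overwhelming probability} if its complement has probability $O((np)^{-A})$ for every $A>0$. We write $Z_n\lesssim a_n$ if for every $A$ there is a constant $C$ with $P(|Z_n|>Ca_n)=O((np)^{-A})$.

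Assumptions (B1)--(B7) are listed in Section~\ref{sec:ass}. The first four are boundedness and nondegeneracy conditions, and (B7) concerns the bootstrap weights. Assumptions (B5) and (B6) require that $\gamma$ is a sufficiently large multiple of $\sqrt{d/n}$ and that
\[
\|\beta^0\|_0\le s,\qquad sd/\sqrt n\to0,\qquad
\|\hat\theta-\theta\|_1\lesssim\eta,\qquad\eta\sqrt d\to0 .
\]

\begin{remark}[Comparison of assumptions]
The linearization in \cite{sfw} is quoted from the debiasing literature. We need it on rare events and therefore prove it. For this purpose we add bounds on $X^\top\beta^0$, $X^\top\theta$ and the largest eigenvalue of $\E XX^\top$, a rate for $\hat\theta$, and an exponential moment for the multipliers. Bounded linear predictors are also assumed in \cite{fang,kong,xia}. If $\theta$ is $s$-sparse, the nodewise Lasso satisfies (B6) with $\eta=s\lambda$ when $\lambda/\gamma\to\infty$ slowly enough (Lemma~\ref{lem:node}).
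\end{remark}

\begin{theorem}[Asymptotic linearity]\label{thm:lin}
Assume (B1)--(B6). There are bounded i.i.d.\ variables $\varphi_i=\varphi(O_i)$ with mean zero and variance $\sigma^2$ such that
\[
\sqrt n(\tilde\beta_j-\beta_j^0)-\frac1{\sqrt n}\sum_{i=1}^n\varphi_i\ \lesssim\ \frac{sd}{\sqrt n}+\eta\sqrt d .
\]
\end{theorem}

Call a sequence $R=R_n$ \emph{admissible} if
\begin{equation}\label{eq:adm}
R\to\infty,\qquad R^2=O(d),\qquad \frac{sdR^3}{\sqrt n}+\eta\sqrt d\,R\to0 .
\end{equation}
Such sequences exist under (B5) and (B6).

\begin{theorem}[Bootstrap consistency in relative error]\label{thm:rel}
Assume (B1)--(B7) and let $R$ be admissible. For either bootstrap, with overwhelming probability, $n\Var^*(\Delta^*)=\sigma^2+o(1)$ and
\[
\sup_{|t|\le2\sigma R}\left|\frac{P^*(\sqrt n\Delta^*\le t)}{P\{\sqrt n(\tilde\beta_j-\beta_j^0)\le t\}}-1\right|=o(1).
\]
The same holds for the upper tails.
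\end{theorem}

Since $R\to\infty$, this implies the consistency in Kolmogorov distance obtained in \cite{sfw}. Our main result is the following conditional statement.

\begin{theorem}[Bootstrap validity conditional on selection]\label{thm:main}
Assume (B1)--(B7). Let $\pi_j=P(j\in\hM)$ and $L=\min\{d,\log(e/\pi_j)\}$, and suppose that
\begin{equation}\label{eq:rate}
\frac{sdL^{3/2}}{\sqrt n}+\eta\sqrt{dL}\to0 .
\end{equation}
Then $\pi_j\ge(np)^{-C}$ for a constant $C$ and all large $n$, and for either bootstrap
\[
\sup_{0\le u\le1}\Big|P\big\{\hat F_j(\beta_j^0)\le u\ \big|\ j\in\hM\big\}-u\Big|\to0 .
\]
In particular, $P(\beta_j^0\in\CI_j^{\rm sel}\mid j\in\hM)\to1-\alpha$.
\end{theorem}

If $\pi_j$ is bounded away from zero, \eqref{eq:rate} is already contained in (B5) and (B6). The sparsity requirement is then that of \cite{sfw} whenever $p$ is at least a power of $n$. Since $L\le d$, rare selection costs only logarithmic factors.

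\medskip\noindent\textit{Outline of the argument.}
Let $S=\sum_i\varphi_i/(\sigma\sqrt n)$, and tilt the law of the sample by $e^{hS}$. This moves $S$ by $h$. Because $\Sigma_0\theta=e_j$, only the $j$th score changes its mean to first order. A tilted sample can be produced by replacing about $|h|\sqrt n$ observations. By restricted strong concavity, this moves the standardized gap by only about $(|h|sd/\sqrt n)^{1/2}$. The gap is thus nearly ancillary in a nearly Gaussian family for which $S$ is sufficient. Lemmas~\ref{lem:couple} and~\ref{lem:basu} turn this into independence up to a small relative error.

\begin{corollary}[Coverage for every covariate]\label{cor:all}
Assume (B1)--(B5) and (B7) for all $j$, with common constants. Suppose that every row of $\Theta_0$ is $s$-sparse and that $s\log^{5/2}(np)=o(\sqrt n)$. Use \eqref{eq:node} with $\lambda=\gamma\log d$. Then, for either bootstrap,
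\[
\max_{1\le j\le p}\big|P(\beta_j^0\in\CI_j^{\rm sel}\mid j\in\hM)-(1-\alpha)\big|\to0,
\qquad
\frac{\E\#\{j\in\hM:\beta_j^0\notin\CI_j^{\rm sel}\}}{\E|\hM|}\to\alpha .
\]
\end{corollary}

The last theorem shows that an adjustment is needed and determines its cost. Length means Lebesgue measure.

\begin{theorem}[Need for adjustment and length]\label{thm:len}
In (a)--(c), assume the conditions of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] If $\theta=\sigma^2e_j$ and $|\beta_j^0|\le\gamma\sigma^2/2$, the coverage of the unadjusted basic, percentile and normal bootstrap intervals, given $j\in\hM$, tends to zero.
\item[(b)] With overwhelming probability, also given $j\in\hM$, the length of $\CI_j^{\rm sel}$ is at most $(2+o(1))\gamma\sigma^2$.
\item[(c)] If $\sqrt n(|\beta_j^0|-\gamma\|\theta\|_1)\to\infty$ and the multipliers are Gaussian, the endpoints of $\CI_j^{\rm sel}$ are $\tilde\beta_j\pm z_{1-\alpha/2}\sigma/\sqrt n+o_p(n^{-1/2})$.
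\item[(d)] Let $X$ be uniform on $\{-1,1\}^p$, $\lambda_0\equiv1$, $C_i\equiv1$ and $\beta^0=ye_j$. Suppose that $d^3=o(n)$ and that $\gamma$ is as in (B5). Put $\sigma_0^2=(1-e^{-1})^{-1}$. Consider any confidence set whose coverage given $j\in\hM$ is at least $1-\alpha-o(1)$, uniformly in $0\le y\le\gamma\sigma_0^2$. At $y=\gamma\sigma_0^2/3$, its expected length given $j\in\hM$ is at least $\{1-4\alpha/3-o(1)\}\gamma\sigma_0^2/6$.
\end{enumerate}
\end{theorem}

For $\alpha<3/4$, the worst-case order $\sqrt{\log(np)/n}$ in (b) therefore cannot be improved.

\section{Discussion}
\label{sec:disc}

The score-based bootstraps for the debiased Cox estimator can be made valid for the covariates that are actually reported. Neither the selection rule nor the point estimator has to change, and all observations are used for both selection and inference.

Several limitations remain. We condition on $\{j\in\hM\}$, the event that determines whether $\beta_j^0$ is reported. The theorem does not cover the finer event $\{\hM=M\}$. The tuning parameter is deterministic, so cross-validation is not covered either. We do not claim that the exponent $5/2$ in Corollary~\ref{cor:all} is optimal. With non-Gaussian weights, simulating $\hat F_j$ by rejection is slow when selection is rare. Finally, the results are asymptotic, and we have not studied finite-sample performance.

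\clearpage
\section*{Supplementary Material}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Asymptotic justification for the wild bootstrap}

\subsection{Counting-process setup}

Let $P_n$ be the empirical measure, and define
\[
M_i(t)=N_i(t)-\int_0^tY_ie^{X_i^\top\beta^0}d\Lambda_0,\qquad
u_i=\int_0^\tau\{X_i-\bar x(t)\}\,dM_i(t),\qquad\varphi_i=\theta^\top u_i .
\]
The $M_i$ are orthogonal martingales. Both $u_i$ and $\chi_i$ have mean zero and covariance $\Sigma_0$ \cite{abgk}. Put $\bar u=n^{-1}\sum_iu_i$ and $H(\beta)=-\nabla^2\ell_n(\beta)$. The matrix $nH(\beta)$ is the sum, over observed event times, of the covariance matrices of $X$ under the risk-set weights. We write $\phi$, $\Phi$ and $\bPhi=1-\Phi$ for the standard normal density, distribution function and tail.

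Besides symmetrization and the contraction inequality \cite[Ch.~11]{blm}, we use three published results.
\begin{enumerate}
\item[(T1)] (Bernstein's inequality \cite{blm,vdg95}) Consider a sum of independent centered variables, or a martingale started at zero, with jumps bounded by $a$ and (predictable) variance at most $v$. It exceeds $\sqrt{2vx}+ax$ with probability at most $e^{-x}$.
\item[(T2)] (Talagrand's inequality \cite[Ch.~12]{blm}) For a separable class of functions bounded by $a$ with variances at most $v$, the variable $Z=\sup_f|(P_n-P)f|$ exceeds $2\E Z+C\sqrt{vx/n}+Cax/n$ with probability at most $e^{-x}$.
\item[(T3)] (Cram\'er's theorem \cite[Chs.~2--3]{ss}) Let $Z_i$ be independent and centered, with $\E e^{|Z_i|/a}\le a$ and $v=\sum_{i\le n}\Var Z_i\ge n/a$ for a fixed $a$. If $x_n=o(n^{1/6})$, then $P(\sum_iZ_i>x\sqrt v)/\bPhi(x)\to1$, uniformly in $|x|\le x_n$ and over all such arrays.
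\end{enumerate}

\subsection{Assumptions}
\label{sec:ass}

The constants $K$ and $K_\gamma$ do not depend on $n$.
\begin{enumerate}
\item[(B1)] (Sampling) The $O_i$ are i.i.d.\ from the Cox model, and $C_i\perp T_i\mid X_i$.
\item[(B2)] (Boundedness) Almost surely, $\|X\|_\infty$, $|X^\top\beta^0|$ and $|X^\top\theta|$ are at most $K$.
\item[(B3)] (Risk sets) $\Lambda_0(\tau)\le K$ and $P(\tilde T\ge\tau)\ge1/K$.
\item[(B4)] (Eigenvalues) The eigenvalues of $\Sigma_0$ lie in $[1/K,K]$, and those of $\E XX^\top$ are at most $K$.
\item[(B5)] (Sparsity and tuning) $\|\beta^0\|_0\le s$ for an integer $s\ge1$ with $sd/\sqrt n\to0$. Moreover, $\gamma=K_\gamma\sqrt{d/n}$ with $K_\gamma\ge10\sqrt K$.
\item[(B6)] (Precision estimation) $\|\hat\theta-\theta\|_1\lesssim\eta$ for a deterministic $\eta$ with $\eta\sqrt d\to0$.
\item[(B7)] (Weights) The weights are independent of the data. The multipliers of the wild bootstrap satisfy $\E e^{|\xi_i|/K}\le K$.
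\end{enumerate}
The procedures are invariant under translation of $X$, so it is enough that the centered covariates satisfy these conditions. Note that $\sigma^2\in[1/K,K]$, that $\|u_i\|_\infty$ and $|\varphi_i|$ are bounded, and that $s\gamma\to0$.

\subsection{Proofs}

Throughout, $A$ is fixed but arbitrary and $n$ is large. Inequalities between random quantities are asserted outside an event of probability $O((np)^{-A})$. This event does not depend on free variables such as $v$, $\beta$ or $x$. Positive constants $c,C$ may depend on $A$ and on the constants in the assumptions.

\subsubsection{Asymptotic linearity of the debiased Cox estimator}

The arguments in this subsection follow familiar lines \cite{huang,vdg}. One point needs care: $K_\gamma$ must not depend on $A$, since otherwise the exceptional event could contain the selection event. As in \cite{blt}, we achieve this by bounding the largest score coordinates jointly.

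\begin{lemma}\label{lem:conc}
Assume (B1)--(B5). Then $P_nY(\tau)\ge1/(2K)$, and for all $a\in\{e_1,\dots,e_p,\theta\}$, $v\in\R^p$ and $\|\beta-\beta^0\|_1\le1$,
\begin{gather}
\sup_{t\le\tau}|a^\top\{\bar X(t,\beta^0)-\bar x(t)\}|+\|\{H(\beta^0)-\Sigma_0\}a\|_\infty\le C\gamma,\label{eq:c1}\\
|a^\top\{\dot\ell_n(\beta^0)-\bar u\}|\le Cd/n,\label{eq:c2}\\
|v^\top\dot\ell_n(\beta^0)|\le C\gamma\sqrt s\|v\|_2+\tfrac12\gamma\|v\|_1,\label{eq:c3}\\
c\|v\|_2^2-C\gamma\|v\|_1^2\le v^\top H(\beta)v\le C\|v\|_2^2+C\gamma\|v\|_1^2 .\label{eq:c4}
\end{gather}
\end{lemma}

\begin{proof}
The first claim follows from (T1). Let $f$ be a product of at most two of the functions $a^\top X$. The functions $Y(t)e^{X^\top\beta^0}f$, $t\le\tau$, form a bounded VC class of fixed dimension, as do the functions $N(t)$. Their expected uniform deviations are $O(n^{-1/2})$. By (T2) and a union bound over $f$, all these deviations are at most $C\gamma$. The denominators are bounded below, so the risk-set means and covariances of the $a^\top X$ are uniformly within $C\gamma$ of their population versions. The latter have bounded variation in $t$. Integration by parts against $(P_n-P)N(t)$ now gives \eqref{eq:c1}.

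The expression in \eqref{eq:c2} equals $n^{-1}\sum_i\int a^\top\{\bar x(t)-\bar X(t,\beta^0)\}\,dM_i(t)$. Truncate the predictable integrand at $C\gamma$, which changes nothing on the event \eqref{eq:c1}. The resulting martingale has jumps at most $C\gamma/n$ and predictable variance at most $C\gamma^2/n$. Thus (T1) gives \eqref{eq:c2}.

Let $m=s+\lceil A\rceil$, and let $\|g\|_{(m)}$ be the supremum of $v^\top g$ over $m$-sparse unit vectors. Taking a $1/2$-net for each support gives at most $(5p)^m\le e^{md}$ vectors. For each of them, $|v^\top u_i|\le C\sqrt m$ and $\Var(v^\top u_i)\le K$. Apply (T1) with $x=2md$, and use $m\sqrt{d/n}\to0$ and \eqref{eq:c2}. This gives
\[
\|\dot\ell_n(\beta^0)\|_{(m)}\le(4+o(1))\sqrt{Kmd/n}\le\gamma\sqrt m/2 .
\]
Splitting off the $m$ largest entries of $g$ shows that $|v^\top g|\le\|g\|_{(m)}(\|v\|_2+\|v\|_1/\sqrt m)$. Hence \eqref{eq:c3} holds.

At $\beta=\beta^0$, \eqref{eq:c4} follows from \eqref{eq:c1} and (B4). Passing to $\beta$ changes each normalized risk-set weight, and hence each risk-set variance, by a factor between $e^{-2K}$ and $e^{2K}$.
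\end{proof}

\begin{lemma}[Tilted Cox Lasso]\label{lem:lasso}
Assume (B1)--(B5) and fix $C_0$. On the event of Lemma~\ref{lem:conc}, for every $|x|\le C_0\gamma$, problem \eqref{eq:tilt} has a unique solution $\beta=\hat\beta(x)$. With constants depending also on $C_0$,
\begin{gather}
\|\beta-\beta^0\|_2\le C\sqrt s\gamma,\qquad\|\beta-\beta^0\|_1\le Cs\gamma,\qquad\|\beta\|_0\le Cs,\label{eq:l1}\\
|\beta_j+\theta^\top\dot\ell_n(\beta)-\beta_j^0-\theta^\top\bar u|\le Cs\gamma^2 .\label{eq:l2}
\end{gather}
\end{lemma}

\begin{proof}
The vector $g=\dot\ell_n(\beta^0)+xe_j$ also satisfies \eqref{eq:c3}, with a larger $C$. Suppose that $\|v\|_1\le1$ and that the objective at $\beta^0+v$ is at least its value at $\beta^0$. For an intermediate point $\bar\beta$,
\[
\tfrac12v^\top H(\bar\beta)v\le g^\top v+\gamma(2\sqrt s\|v\|_2-\|v\|_1)\le C\gamma\sqrt s\|v\|_2-\tfrac12\gamma\|v\|_1 .
\]
Thus $\|v\|_1\le C\sqrt s\|v\|_2$. Since $s\gamma\to0$, \eqref{eq:c4} yields $\|v\|_2\le C\sqrt s\gamma$ and $\|v\|_1\le Cs\gamma<1$. By concavity, the whole superlevel set obeys these bounds. In particular, maximizers exist.

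Let $\beta^0+v$ be a maximizer with $k$ nonzero entries and sign vector $a$. Let $\bar H$ be the average of $H$ along the segment from $\beta^0$ to $\beta^0+v$. The KKT conditions, the Cauchy--Schwarz inequality for $\bar H$, and \eqref{eq:c4} give
\[
\gamma k=a^\top(g-\bar Hv)\le C\gamma\sqrt{sk}+\tfrac12\gamma k+C(\sqrt k+k\sqrt\gamma)\sqrt s\gamma .
\]
Hence $k\le Cs$. Two maximizers therefore differ by a $2Cs$-sparse vector. By \eqref{eq:c4} the objective is strictly concave in such directions, so the maximizer is unique.

The third derivative of $\ell_n$ in the directions $(\theta,v,v)$ is a sum of mixed third central moments. Its absolute value is at most $2Kv^\top Hv\le Cs\gamma^2$ along the segment. By \eqref{eq:c1}, $|\theta^\top H(\beta^0)v-v_j|\le C\gamma\|v\|_1$. Taylor's formula and \eqref{eq:c2} give \eqref{eq:l2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
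Use \eqref{eq:l2} with $x=0$. The KKT conditions give $\|\dot\ell_n(\hat\beta)\|_\infty\le\gamma$, so replacing $\theta$ by $\hat\theta$ costs at most $C\eta\gamma$.
\end{proof}

\begin{lemma}[Nodewise Lasso]\label{lem:node}
Assume (B1)--(B5), $\|\theta\|_0\le s$, $\lambda/\gamma\to\infty$ and $s\lambda\to0$. Then \eqref{eq:node} satisfies $\|\hat\theta-\theta\|_1\lesssim s\lambda$.
\end{lemma}

\begin{proof}
Put $\|v\|_*=\|v\|_1+\sqrt s\|v\|_2$, so that $\|\theta\|_*\le C\sqrt s$. By (T1), the entries of $(P_n-P)XX^\top$, $(P_n-P)\chi\chi^\top$ and $(P_n-P)\chi\chi^\top\theta$ are at most $C\gamma$ in absolute value. Hence $P_n(v^\top X)^2$ and $P_n(v^\top\chi)^2$ are at most $C\|v\|_*^2/s$.

The derivative of $\bar X(t,\beta)$ in $\beta$ is a risk-set covariance with weights at most $C/n$. The Cauchy--Schwarz inequality, \eqref{eq:c1} and \eqref{eq:l1} therefore give
\[
\max_i|v^\top\{\psi_i(\hat\beta)-\chi_i\}|\le C\gamma\|v\|_* .
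\]
Expanding $\hat\Sigma$ around $P_n\chi\chi^\top$, we obtain
\[
|v^\top(\hat\Sigma-\Sigma_0)\theta|\le C\gamma\|v\|_*\quad\text{for all }v,\qquad
v^\top\hat\Sigma v\ge c\|v\|_2^2\quad\text{if }\|v\|_1\le6\sqrt s\|v\|_2 .
\]
Take $v=\hat c-\theta/\sigma^2$. Then $v^\top\Sigma_0\theta=v_j=0$, and optimality of $\hat c$ gives
\[
v^\top\hat\Sigma v\le C\gamma\|v\|_*+\lambda(2\sqrt s\|v\|_2-\|v\|_1)\le3\lambda\sqrt s\|v\|_2-\tfrac12\lambda\|v\|_1 .
\]
It follows that $\|v\|_*\le Cs\lambda$ and $v^\top\hat\Sigma v\le Cs\lambda^2$. The same bounds give $\hat c^\top\hat\Sigma\hat c=\sigma^{-2}+O(\sqrt s\lambda)$. Since $\|\theta\|_1\le C\sqrt s$, the claim follows.
\end{proof}

\subsubsection{Consistency of the wild bootstrap}

From now on, let
\[
S=\frac1{\sigma\sqrt n}\sum_{i=1}^n\varphi_i,\qquad\hat S=\frac{\sqrt n(\tilde\beta_j-\beta_j^0)}\sigma .
\]

\begin{proof}[Proof of Theorem~\ref{thm:rel}]
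By \eqref{eq:adm}, $R=o(n^{1/6})$ and $\eta+s\gamma=o(R^{-2})$. Theorem~\ref{thm:lin} gives $\hat S=S+o(1/R)$. We shall repeatedly use the bound
\begin{equation}\label{eq:mills}
|(\log\Phi)'(x)|\le|x|+1,\qquad|(\log\bPhi)'(x)|\le|x|+1 .
\end{equation}
Since $\bPhi(2R+1)\ge(np)^{-C_1}$ for a constant $C_1$ independent of $A$, the exceptional event is negligible for large $A$. Thus (T3), applied to $\pm S$, shows that both tails of $\hat S$ agree with the normal tails up to a factor $1+o(1)$ on $[-2R,2R]$.

By (B2), (B6), \eqref{eq:c1} and \eqref{eq:l1}, $\max_i|\hat\varphi_i-\theta^\top\chi_i|\le C(\eta+s\gamma)$. Applying (T1) to the bounded variables $\theta^\top\chi_i$ and their squares gives
\begin{equation}\label{eq:mom}
\max_i|\hat\varphi_i|\le C,\qquad
\Big|\frac1n\sum_i\hat\varphi_i\Big|+\Big|\frac1n\sum_i\hat\varphi_i^2-\sigma^2\Big|\le C(\eta+s\gamma)=o(R^{-2}).
\end{equation}
This proves the variance statement. Given the data, (T3) applies to the variables $\pm\xi_i\hat\varphi_i$. Together with \eqref{eq:mills} and \eqref{eq:mom}, it gives, uniformly in $|x|\le2R$,
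\begin{equation}\label{eq:tails}
P^*(\sqrt n\Delta^*/\sigma\le x)=(1+o(1))\Phi(x),\qquad
P^*(\sqrt n\Delta^*/\sigma>x)=(1+o(1))\bPhi(x).
\end{equation}
Strict and weak inequalities are interchangeable here by continuity of $\Phi$.
\end{proof}

\subsubsection{Approximate independence of the estimator and the gap}

Define
\[
V=\sigma\sqrt n\,U_j,\qquad b=\sigma\sqrt n\,\gamma,\qquad\zeta=S-V .
\]
Then $b^2\asymp d$. By \eqref{eq:kkt} and Lemma~\ref{lem:lasso},
\begin{equation}\label{eq:sel}
j\in\hM\iff|S-\zeta|>b .
\end{equation}
Fix an admissible $R$ and put $q=R/\sqrt n$. By \eqref{eq:adm} there are sequences $\epsilon$ and $w$ with
\[
\sqrt{sdq}=o(\epsilon),\qquad\epsilon=o(w),\qquad wR\to0 .
\]
Write $z\sim z'$ if $|z-z'|\le\epsilon$ or $\min(|z|,|z'|)\ge b+3R$.

For $|h|\le2R$, let $P_h$ be the law of one observation with density $f_h\propto\exp\{h\varphi/(\sigma\sqrt n)\}$ with respect to $P$. It need not be a Cox model. Since $\varphi$ is bounded,
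\begin{equation}\label{eq:lr}
f_h=1+\frac{h\varphi}{\sigma\sqrt n}+O(q^2),\qquad
\prod_{i=1}^nf_h(O_i)=\exp\{hS-h^2/2+O(R^3/\sqrt n)\}.
\end{equation}

\begin{lemma}[Coupling]\label{lem:couple}
For each $|h|\le2R$, the sample can be coupled with an i.i.d.\ sample $O_1',\dots,O_n'$ from $P_h$ such that
\[
|S'-S-h|\le\epsilon\quad\text{and}\quad\zeta'\sim\zeta
\]
with overwhelming probability, uniformly in $h$. Here primes denote the same functions evaluated at the second sample.
\end{lemma}

\begin{proof}
\textit{Step 1: Construction.}
Use a maximal coupling of $P$ and $P_h$, independently for each $i$, and put $J_i=1(O_i\ne O_i')$. Since $f_h=1+O(q)$, both $\E(J_i\mid O_i)$ and $\E(J_i\mid O_i')$ are at most $Cq$.

The likelihood ratio in \eqref{eq:lr} has second moment $e^{h^2+o(1)}$. By the Cauchy--Schwarz inequality, an event of probability $\rho$ for the first sample has probability at most $2e^{2R^2}\sqrt\rho$ for the second. As $R^2=O(d)$ and $A$ is arbitrary, Lemmas~\ref{lem:conc} and~\ref{lem:lasso} hold for both samples, with the same $\beta^0$, $\Sigma_0$ and $\theta$.

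\medskip\noindent\textit{Step 2: The score at $\beta^0$.}
By \eqref{eq:lr} and $\E u_i\varphi_i=\Sigma_0\theta=e_j$, the mean of $u_i'-u_i$ is $he_j/(\sigma\sqrt n)+O(q^2)$ in each coordinate. Likewise, the mean of $\varphi_i'-\varphi_i$ is $h\sigma/\sqrt n+O(q^2)$. These differences are bounded and vanish unless $J_i=1$, so their variances are at most $Cq$. Also $q^2\le Cd/n$ and $d/n\le q$. Thus (T1) and \eqref{eq:c2} give
\begin{equation}\label{eq:shift0}
|S'-S-h|\le C\sqrt{qd},\qquad
\Big\|\dot\ell_n'(\beta^0)-\dot\ell_n(\beta^0)-\frac{he_j}{\sigma\sqrt n}\Big\|_\infty\le C\sqrt{qd/n}.
\end{equation}

\noindent\textit{Step 3: The score near $\beta^0$.}
We first claim that, for all $v$,
\begin{equation}\label{eq:thin}
\frac1n\sum_iJ_i(|X_i^\top v|+|X_i'^\top v|)\le Cq\|v\|_2+C\sqrt{qd/n}\,\|v\|_1 .
\end{equation}
The mean of the left side is at most $Cq\|v\|_2$, by Step~1 and (B4). Consider the centered average of $J_i|X_i^\top v|$ over $\|v\|_1\le1$. By symmetrization and contraction, its expected supremum is at most
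\[
4\E\Big\|\frac1n\sum_i\varepsilon_iJ_iX_i\Big\|_\infty\le C\sqrt{qd/n},
\]
where the $\varepsilon_i$ are random signs and the last bound follows from (T1). The functions are bounded by $K$ and have variance at most $Cq$. The same holds for $X_i'$, so (T2) proves \eqref{eq:thin}. The same argument with $J_i$ and $q$ replaced by one, and (T1), give
\[
(P_n+P_n')|X^\top v|\le C\|v\|_2+C\sqrt{d/n}\,\|v\|_1,\qquad\frac1n\sum_iJ_i\le Cq .
\]

Let $\|\beta-\beta^0\|_1\le1$ and $\omega_t=Y(t)e^{X^\top\beta}$. Then
\[
e_k^\top H(\beta)v=\int_0^\tau\left\{\frac{P_n(\omega_tX^{(k)}X^\top v)}{P_n\omega_t}-\frac{P_n(\omega_tX^{(k)})\,P_n(\omega_tX^\top v)}{(P_n\omega_t)^2}\right\}dP_nN(t).
\]
The weights are bounded and the denominators are bounded below. Each of the two terms has exactly one average containing $X^\top v$. Replace $P_n$ by $P_n'$ in one place at a time. In that average, the cost is at most a constant times the left side of \eqref{eq:thin}. In any other place, including the integrator, it is at most $C(n^{-1}\sum_iJ_i)(P_n+P_n')|X^\top v|$. Therefore
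\[
\|\{H'(\beta)-H(\beta)\}v\|_\infty\le Cq\|v\|_2+C\sqrt{qd/n}\,\|v\|_1 .
\]
Integrate this bound along the segment from $\beta^0$ to $\beta$. Since $sq\to0$, we have $q\sqrt s\gamma=o(\sqrt{qd/n})$. With \eqref{eq:shift0}, we obtain for all $\beta$ satisfying \eqref{eq:l1}
\begin{equation}\label{eq:shift}
\|e(\beta)\|_\infty\le C\sqrt{qd/n},\qquad
e(\beta):=\dot\ell_n'(\beta)-\dot\ell_n(\beta)-\frac{he_j}{\sigma\sqrt n}.
\end{equation}

\noindent\textit{Step 4: Stability of the restricted fit.}
If $|\zeta|$ and $|\zeta'|$ are both at least $b+3R$, then $\zeta\sim\zeta'$ by definition. Suppose that $|\zeta|<b+3R$. Since $|S|\le C\sqrt d$ by (T1), we have $|U_j|\le C\gamma$. Put
\[
x=-U_j,\qquad x'=x-\frac h{\sigma\sqrt n},\qquad\beta=\hat\beta(x),\qquad\beta'=\hat\beta'(x').
\]
Lemma~\ref{lem:lasso} applies to both fits, and $\beta=\hat\beta^{-j}$ by the KKT conditions. The vectors $g=\dot\ell_n(\beta)+xe_j$ and $g'=\dot\ell_n'(\beta')+x'e_j$ are subgradients of $\gamma\|\cdot\|_1$ at $\beta$ and $\beta'$, and $g_j=0$.

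Let $v=\beta'-\beta$, and let $\bar H$ be the average of $H'$ between $\beta$ and $\beta'$. Then $g'-g=e(\beta)-\bar Hv$. Monotonicity of the subdifferential gives $v^\top(g'-g)\ge0$. As $v$ is $Cs$-sparse, \eqref{eq:c4} and \eqref{eq:shift} imply
\[
c\|v\|_2^2\le v^\top\bar Hv\le v^\top e(\beta)\le C\sqrt{sqd/n}\,\|v\|_2 .
\]
Hence $v^\top\bar Hv\le Csqd/n$, and
\[
|g_j'|\le\|e(\beta)\|_\infty+(\bar H_{jj}\,v^\top\bar Hv)^{1/2}\le C\sqrt{sqd/n}<\gamma .
\]
This forces $\beta_j'=0$. Thus $\beta'$ solves the restricted problem for the second sample, and $U_j'=g_j'-x'$. It follows that $|V'-V-h|\le C\sqrt{sqd}$. Together with \eqref{eq:shift0}, this gives $|\zeta'-\zeta|\le\epsilon$.

If instead $|\zeta'|<b+3R$, interchange the samples and replace $h$ by $-h$ in this step. This is permitted because Lemma~\ref{lem:lasso} holds for both samples and \eqref{eq:shift} is uniform in $\beta$.
\end{proof}

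For Borel sets $\mathcal B\subset[-R,R]\times\R$ and $\mathcal B'\subset\R^2$, write $\mathcal B\prec\mathcal B'$ if
\[
(x,z)\in\mathcal B,\quad|x'-x|\le w,\quad z'\sim z\quad\Longrightarrow\quad(x',z')\in\mathcal B' .
\]

\begin{lemma}[Approximate Basu theorem]\label{lem:basu}
Let $Z$ be standard normal and independent of the data. Uniformly over $\mathcal B\prec\mathcal B'$,
\begin{align}
P\{(S,\zeta)\in\mathcal B\}&\le(1+o(1))P\{(Z,\zeta)\in\mathcal B'\}+O(e^{-R^2/3}),\label{eq:b1}\\
P\{(Z,\zeta)\in\mathcal B\}&\le(1+o(1))P\{(S,\zeta)\in\mathcal B'\}+O(e^{-R^2/3}).\label{eq:b2}
\end{align}
\end{lemma}

\begin{proof}
Cover $[-R,R]$ by disjoint cells $I=[x,x+w)$ with $|x|\le R$. There are at most $n$ cells, and $P(Z\in I)=(1+o(1))w\phi(x)$. Let $\rho$ bound the failure probability in Lemma~\ref{lem:couple}. Since $R^2=O(d)$, we have $n\rho=O(e^{-R^2/3})$.

Fix a cell. For $|g|\le R$, use the coupling with $h=g-x$. Since $hg-h^2/2=(g^2-x^2)/2$ and $wR\to0$, the likelihood ratio in \eqref{eq:lr} equals
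\begin{equation}\label{eq:ratio}
(1+o(1))\,\phi(x)/\phi(g)\qquad\text{on }\{|S-g|\le2w\}.
\end{equation}

To prove \eqref{eq:b1}, let $\Gamma$ be the set of $z$ such that $(x',z)\in\mathcal B'$ for almost every $x'\in I$. Suppose that $S\in I$, that $(S,\zeta)\in\mathcal B$, and that the coupling succeeds. Then $\zeta'\in\Gamma$ and $-\epsilon\le S'-g\le w+\epsilon$. By \eqref{eq:ratio},
\[
P\{S\in I,(S,\zeta)\in\mathcal B\}\le(1+o(1))\frac{\phi(x)}{\phi(g)}P(-\epsilon\le S-g\le w+\epsilon,\ \zeta\in\Gamma)+\rho .
\]
Multiply by $\phi(g)$ and integrate over $|g|\le R$. Fubini's theorem gives
\begin{align*}
P\{S\in I,(S,\zeta)\in\mathcal B\}&\le(1+o(1))(w+2\epsilon)\phi(x)P(\zeta\in\Gamma)+2\rho\\
&\le(1+o(1))P\{Z\in I,(Z,\zeta)\in\mathcal B'\}+2\rho .
\end{align*}
Summing over the cells proves \eqref{eq:b1}.

To prove \eqref{eq:b2}, let $\Gamma$ instead be the set of $z$ for which $\{x'\in I:(x',z)\in\mathcal B\}$ has positive measure. Suppose that $\zeta'\in\Gamma$, that $\epsilon<S'-g<w-\epsilon$, and that the coupling succeeds. Then $S\in I$ and $(S,\zeta)\in\mathcal B'$. Hence
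\[
P\{S\in I,(S,\zeta)\in\mathcal B'\}\ge(1-o(1))\frac{\phi(x)}{\phi(g)}P(\epsilon<S-g<w-\epsilon,\ \zeta\in\Gamma)-\rho .
\]
The same integration shows that the left side is at least
\begin{multline*}
(1-o(1))P(Z\in I)\,P(\zeta\in\Gamma,\ |S|\le R-1)-\rho\\
\ge(1-o(1))P\{Z\in I,(Z,\zeta)\in\mathcal B\}-P(Z\in I)P(|S|>R-1)-\rho .
\end{multline*}
Sum over the cells and use $P(|S|>R-1)=O(e^{-R^2/3})$, which follows from (T3).
\end{proof}

\subsubsection{Validity conditional on selection}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $R^2=\min(\omega_nL,4b^2)$, where $\omega_n\to\infty$. By \eqref{eq:rate}, $R$ is admissible if $\omega_n$ grows slowly enough. For $z\in\R$, put $z_\pm=z\pm b$ and
\[
D(z)=\Phi(z_-)+\bPhi(z_+),\qquad
F(x,z)=\frac{\Phi(x\wedge z_-)+\bPhi(z_+)-\bPhi(x\vee z_+)}{D(z)} .
\]
Thus $D(z)=P(|Z-z|>b)$, and $F(Z,z)$ is uniform on $[0,1]$ given $|Z-z|>b$.

\medskip\noindent\textit{Step 1: Two Gaussian estimates.}
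By \eqref{eq:mills} and $wR\to0$, uniformly in $z$,
\begin{equation}\label{eq:strip}
P\big(|Z|\le R+1,\ \big||Z-z|-b\big|\le2w\big)=o(D(z)).
\end{equation}
Next, suppose that $|x|\le R$ and $|x-z|>b$. Then $D(z)\ge\bPhi(R)$, so $\bPhi(2R)=o(D(z))$. Every tail probability in the definition of $F$ is at most $D(z)$. Each of the following operations changes these probabilities by $o(D(z))$, and hence changes $F$ by $o(1)$, uniformly:
\begin{enumerate}
\item[(i)] clipping $z_-$ and $z_+$ to $[-2R,2R]$, or undoing the clipping;
\item[(ii)] moving $x$ and the clipped endpoints by $o(1/R)$;
\item[(iii)] replacing the normal law by a law that satisfies \eqref{eq:tails}.
\end{enumerate}
For (ii) use \eqref{eq:mills}, and for (iii) use monotonicity beyond $\pm2R$. In addition, if $|z|\ge b+3R$ and $|x|\le R+1$, then $|x-z|>b$ and $F(x,z)=\Phi(x)+o(1)$.

\medskip\noindent\textit{Step 2: The selection probability.}
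Apply \eqref{eq:b2} to
\[
\{|x|\le R,\ |x-z|>b+2w\}\prec\{|x-z|>b\}.
\]
With \eqref{eq:sel} and \eqref{eq:strip}, this gives
\begin{equation}\label{eq:pi}
\E D(\zeta)\le(1+o(1))\pi_j+O(e^{-R^2/3}).
\end{equation}
Note that $D(z)\ge2\bPhi(b)\ge e^{-b^2}$ for large $n$. If $R=2b$, then \eqref{eq:pi} implies $\pi_j\ge e^{-b^2}/2$. If $R<2b$, then $R^2=\omega_nL$ and $L<d$ for large $n$, so $\pi_j=e^{1-L}$. In both cases,
\[
\pi_j\ge(np)^{-C},\qquad e^{-R^2/3}=o(\pi_j),\qquad\E D(\zeta)\le(1+o(1))\pi_j ,
\]
with $C$ independent of $A$. In particular, all exceptional events have probability $o(\pi_j)$ once $A$ is large.

\medskip\noindent\textit{Step 3: Reduction to the Gaussian pivot.}
Put $r=\hat\theta_j/\sigma^2$. By (B6), $r=1+o(R^{-2})$. On the scale of $\sqrt n\Delta^*/\sigma$, the statistic $\hat F_j(\beta_j^0)$ is the truncated bootstrap distribution function at $\hat S$. The excluded interval has endpoints
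\[
\hat S-rV\pm rb=\zeta_\pm+(\hat S-S)+(r-1)(\zeta_\pm-S).
\]
Suppose that $|S|\le R$. If $|\zeta_\pm|\le3R$, the corresponding endpoint is $\zeta_\pm+o(1/R)$. Otherwise the endpoint and $\zeta_\pm$ both lie outside $[-2R,2R]$, on the same side. By \eqref{eq:sel}, \eqref{eq:tails} and (i)--(iii),
\begin{equation}\label{eq:piv}
\hat F_j(\beta_j^0)=F(S,\zeta)+o(1)\qquad\text{on }\{j\in\hM,\ |S|\le R\}.
\end{equation}

\noindent\textit{Step 4: Conclusion.}
Fix $\kappa>0$ and define
\begin{align*}
\mathcal B&=\{|x|\le R,\ |x-z|>b,\ F(x,z)\le u+\kappa\},\\
\mathcal B'&=\{|x|\le R+1,\ |x-z|>b-2w,\ F(x,z)\le u+2\kappa\}.
\end{align*}
By Step~1, $\mathcal B\prec\mathcal B'$ for large $n$ and all $u$. Conditional uniformity of $F(Z,z)$ and \eqref{eq:strip} give
\[
P\{(Z,z)\in\mathcal B'\}\le\{u+2\kappa+o(1)\}D(z).
\]
By (T3) and Step~2, $P(|S|>R)=o(\pi_j)$. Combining \eqref{eq:piv}, \eqref{eq:b1} and Step~2, we get
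\[
P\{\hat F_j(\beta_j^0)\le u,\ j\in\hM\}\le P\{(S,\zeta)\in\mathcal B\}+o(\pi_j)\le\{u+2\kappa+o(1)\}\pi_j .
\]
Replacing the conditions on $F$ by $F\ge u-\kappa$ and $F\ge u-2\kappa$ gives in the same way
\[
P\{\hat F_j(\beta_j^0)\ge u,\ j\in\hM\}\le\{1-u+2\kappa+o(1)\}\pi_j .
\]
Both bounds are uniform in $u$. Divide by $\pi_j$, let $n\to\infty$, and then let $\kappa\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Lemma~\ref{lem:node} gives (B6) with $\eta=s\gamma\log d$. Since $L\le d$, condition \eqref{eq:rate} holds along every sequence $j=j_n$. Theorem~\ref{thm:main}, applied to a maximizing sequence, proves the first claim. The ratio in the second claim is an average of the conditional noncoverage probabilities, with weights proportional to $\pi_j$.
\end{proof}

\section{Asymptotic justification for Efron's bootstrap}

The weights entered the preceding proofs only through \eqref{eq:tails} and the bootstrap variance. For Efron's bootstrap, $n\Delta^*$ is, given the data, a sum of $n$ independent draws from the centered empirical distribution of $\hat\varphi_1,\dots,\hat\varphi_n$. By \eqref{eq:mom}, these draws are bounded and have variance $\sigma^2+o(R^{-2})$. Thus (T3) and \eqref{eq:mills} give \eqref{eq:tails} again. This proves Theorems~\ref{thm:rel} and~\ref{thm:main} and Corollary~\ref{cor:all} for Efron's bootstrap.

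\section{Length of the confidence sets}

\begin{proof}[Proof of Theorem~\ref{thm:len}]
For (a)--(c), put $\hat v=\Var^*(\Delta^*)=(\sigma^2+o(1))/n$. Since $\pi_j\ge(np)^{-C}$, events of overwhelming probability keep this property given $j\in\hM$.

(a) On $\{j\in\hM\}$, the KKT conditions and (B6) give
\[
\tilde\beta_j=\hat\beta_j+\gamma\sigma^2\operatorname{sign}(\hat\beta_j)+O(\eta\gamma).
\]
Hence $|\tilde\beta_j-\beta_j^0|\ge\gamma\sigma^2/3$. By Chebyshev's inequality, all three intervals lie within $O(\sqrt{\hat v})=o(\gamma)$ of $\tilde\beta_j$.

(b) Let $a=2\sqrt{\hat v/\alpha}$, so that $P^*(|\Delta^*|<a)\ge1-\alpha/4$. Suppose that $y$ has distance at least $a$ from $\hat G_j\cup\{\tilde\beta_j\}$. Then all replicates with $|\Delta^*|<a$ are retained, and they lie on one side of $\tilde\beta_j$. Thus $\hat F_j(y)\le\alpha/4$ or $\hat F_j(y)\ge1-\alpha/4$, and $y$ is excluded. The length is at most $2\gamma\hat\theta_j+4a=(2+o(1))\gamma\sigma^2$.

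(c) If $|V|\le2b$, then $\hat\beta^{-j}=\hat\beta(-U_j)$ satisfies \eqref{eq:l2}. Its score coordinates other than the $j$th are at most $\gamma$ in absolute value. Therefore
\[
\sigma(|V|-b)\ge\sqrt n(|\beta_j^0|-\gamma\|\theta\|_1)-O_p(1).
\]
If $|V|>2b$, then $|V|-b>b$. So $|V|-b\to\infty$ in probability. The distance from $\tilde\beta_j$ to $\hat G_j$ is $\hat\theta_j(|V|-b)/(\sigma\sqrt n)$. Consequently $\hat F_j(\tilde\beta_j-x\sqrt{\hat v})\to\Phi(x)$ in probability for each fixed $x$. The claim follows from monotonicity of $\hat F_j$.

(d) Let $Q_h$ be the law of the sample for $y=\sigma_0h/\sqrt n$, and let $E=\{j\in\hM\}$. Define $S$ and $b$ under $Q_0$, where $\theta=\sigma_0^2e_j$ and $\varphi_i=\sigma_0^2X_i^{(j)}(\delta_i-\tilde T_i)$. For $0\le h\le b$, Taylor expansion, (T1) and $d^3=o(n)$ give
\[
\log\frac{dQ_h}{dQ_0}=\sum_i\big\{y\delta_iX_i^{(j)}-\tilde T_i(e^{yX_i^{(j)}}-1)\big\}=hS-h^2/2+o(1)
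\]
with overwhelming probability. The likelihood ratio has second moment at most $e^{Ch^2}$, so overwhelming probability transfers from $Q_0$ to $Q_h$.

By the KKT conditions, $E$ occurs exactly when $|\hat\beta_j+\theta^\top\dot\ell_n(\hat\beta)|>\gamma\sigma_0^2$. By \eqref{eq:l2} with $s=1$, this means $|S+o(1/b)|>b$. Under $Q_h$, the sum $S$ has mean $h+O(d/\sqrt n)$ and variance $1+O(\sqrt{d/n})$. Thus (T3) and \eqref{eq:mills} show, uniformly for $b/3\le h\le b/2$, that
\[
Q_h(E)=(1+o(1))\frac{\phi(b-h)}{b-h},
\]
and that $S\ge b-o(1/b)$ with $Q_h(\cdot\mid E)$-probability tending to one.

Put $h_0=b/3$. Outside an event of vanishing $Q_{h_0}(\cdot\mid E)$-probability,
\[
\frac{dQ_h(\cdot\mid E)}{dQ_{h_0}(\cdot\mid E)}=(1+o(1))\frac{b-h}{b-h_0}\,e^{(h-h_0)(S-b)}\ge\frac34-o(1).
\]
Hence, under $Q_{h_0}(\cdot\mid E)$, the confidence set misses each $y\in[\gamma\sigma_0^2/3,\gamma\sigma_0^2/2]$ with probability at most $4\alpha/3+o(1)$, uniformly in $y$. Integrating over $y$, as in Pratt \cite{pratt}, gives the bound on the expected length.
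\end{proof}

\end{document}
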